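# A SHORT PROOF OF GAMMA-DIRICHLET CONJUGACY FOR SHOCK MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lo (1979) showed that independent gamma-Dirichlet priors are conjugate when homogeneous Poisson shocks, with independent and identically distributed damages, are observed over a fixed time interval. We prove this theorem from the definitions, by one use of Bayes' formula for a discrete observation and the monotone class theorem. The conjugacy of the Dirichlet process, on which the original proof rests, is not assumed. As a complement, we derive Lo's Gaussian limit for the posterior, for damages in $[0,1]$, from the invariance principle.

## 1. INTRODUCTION AND SUMMARY

Suppose that shocks reach a device at the points of a Poisson process $N$ of rate $\lambda$, and that the damages $X_1,X_2,\dots$ form a random sample from $F$, independent of $N$. Models of this kind are treated by Esary, Marshall and Proschan (1973). Lo (1979) gave $\lambda$ a gamma prior and $F$ an independent Dirichlet process prior. His main theorem, Theorem 2.1, states that the posterior at a fixed time $T$ has the same form. His proof reduces the data by sufficiency, conditions on each parameter in turn, and quotes Theorem 1 of Ferguson (1973) for the nonparametric part.

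The difficulty lies in that part. The laws of the damages are not dominated as $F$ varies, so there is no likelihood to put into Bayes' formula. The proofs known to us deal with this in three ways.

- Ferguson (1973) finds the marginal law of one observation, verifies an integral identity between Dirichlet distributions on a refined partition, and uses induction on the sample size.
- A second method applies Bayes' formula to the cell counts of a partition, and then shows that the exact observations say nothing more about the cell probabilities. This is done by martingale convergence (Ghosal, 2010) or by a theorem on tail-free priors (Ghosal and van der Vaart, 2017, Chapters 3 and 4). Orbanz (2010) passes from the finite case by projective limits of conditional probabilities.
- A third method starts from a construction of the process. Sethuraman (1994) and Hatjispyros, Nicoleris and Walker (2015) use stick-breaking. Dello Schiavo and Lytvynov (2017) and Last (2018) use a Poisson representation and the Mecke equation.

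Our proof is closest to the first two. The Bayes calculation for grouped data is classical, and testing the definition of conditional probability on a common refinement is Ferguson's device. The simplification comes from grouping the shock times, all the damages and the parameter *at once*. The identity that defines the posterior then becomes the finite Bayes formula itself, and nothing else has to be calculated. We need no marginal law, normalizing constant, induction, sufficiency argument, martingale, tail-free property or representation of the process. The three assertions of the theorem are obtained together.

Section 2 contains the complete proof. Section 3 deduces the limiting posterior distribution by standard methods.

## 2. THE PRIOR AND POSTERIOR DISTRIBUTIONS

Fix $T>0$. The observation is $Z=(N_T,\underline X_T)$, where $N_T$ is the shock process on $[0,T]$ and $\underline X_T=(X_1,\dots,X_{N(T)})$. The parameter consists of $\lambda>0$ and a probability measure $F$ on $\mathbb R$. We use the usual $\sigma$-fields. On the sample space the generators are the counts $N_T(A)$ and the events $\{N(T)\ge i,\ X_i\in B\}$. On the parameter space they are $\lambda$ and the values $F(B)$. Here $A$ and $B$ range over Borel sets.

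The model says that, for a Borel partition $A_1,\dots,A_\ell$ of $[0,T]$, nonnegative integers $k_1,\dots,k_\ell$ with sum $n$, and Borel sets $C_1,\dots,C_n$,

$$
P_{\lambda,F}\{N_T(A_r)=k_r,\ r\le \ell;\ \ X_i\in C_i,\ i\le n\}
= c\,\lambda^n e^{-\lambda T}\prod_{i=1}^n F(C_i). \tag{2.1}
$$

The constant $c=\prod_r |A_r|^{k_r}/k_r!$, where $|\cdot|$ is Lebesgue measure, does not involve $(\lambda,F)$.

Let $U_{\gamma,\theta}$ be the gamma law, with density proportional to $\lambda^{\gamma-1}e^{-\theta\lambda}$. For $a_1,\dots,a_m\ge0$, not all zero, let $\mathrm{Dir}(a_1,\dots,a_m)$ be the Dirichlet law of a probability vector $p$. Under this law $p_j=0$ whenever $a_j=0$, and the remaining coordinates have density proportional to $\prod_{j:a_j>0}p_j^{a_j-1}$ on their simplex, which may be a single point.

For a finite nonzero Borel measure $\alpha$ on $\mathbb R$, the Dirichlet process $P_\alpha$ is the law of $F$ under which

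$$
(F(B_1),\dots,F(B_m))\sim \mathrm{Dir}(\alpha(B_1),\dots,\alpha(B_m))
$$

for every finite Borel partition of $\mathbb R$. Its existence (Ferguson, 1973) is presupposed by the statement of the theorem. We use only its definition.

**Theorem 2.1** (Lo, 1979)**:**

*Let $\gamma,\theta>0$, let $\alpha$ be a finite nonzero Borel measure on $\mathbb R$, and let $(\lambda,F)\sim U_{\gamma,\theta}\times P_\alpha$ in the model (2.1). Conditionally on $N_T$ and $\underline X_T$,*

*(i) $\lambda$ has law $U_{\gamma+N(T),\,\theta+T}$,*

*(ii) $F$ has law $P_{\alpha+\sum_{i=1}^{N(T)}\delta_{X_i}}$,*

*(iii) $\lambda$ is independent of $F$.*

**Proof:**

For a sample point $z$ with damages $x_1,\dots,x_n$, put $\Pi_z=U_{\gamma+n,\theta+T}\times P_{\alpha+\sum_i\delta_{x_i}}$. Let $Q$ be the marginal law of $Z$. We must show, for all measurable $E$ and $H$, that $z\mapsto\Pi_z(H)$ is measurable and

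$$
P\{Z\in E,\ (\lambda,F)\in H\}=\int_E \Pi_z(H)\,Q(dz). \tag{2.2}
$$

*Step 1: one grid.* A *grid* is a pair of finite Borel partitions, $A_1,\dots,A_\ell$ of $[0,T]$ and $B_1,\dots,B_m$ of $\mathbb R$. Fix a grid, and write $a_j=\alpha(B_j)$ and $p_j=F(B_j)$. The *grouped parameter* is $(\lambda,p)$. The *grouped observation* $D$ lists the counts $N_T(A_r)$ and, for each $i\le N(T)$, the cell $B_j$ that contains $X_i$. It takes countably many values.

Let $H\in\sigma(\lambda,p)$ and $E=\{D=d\}$, where $d$ records $n$ damages, $n_j$ of them in $B_j$. For every $z\in E$, the law of $(\lambda,p)$ under $\Pi_z$ is by definition

$$
U_{\gamma+n,\theta+T}\times \mathrm{Dir}(a_1+n_1,\dots,a_m+n_m). \tag{2.3}
$$

So $\Pi_z(H)$ is a function of $D$, and is therefore measurable.

If $Q(E)=0$, both sides of (2.2) vanish. Suppose that $Q(E)>0$. By (2.1),

$$
P_{\lambda,F}(E)=c\,\lambda^ne^{-\lambda T}\prod_j p_j^{n_j}.
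$$

Hence $n_j=0$ whenever $a_j=0$, since otherwise this probability would vanish almost surely under the prior. By Bayes' formula, the density of $(\lambda,p)$ given $Z\in E$ is proportional to

$$
\Big(\lambda^{\gamma-1}e^{-\theta\lambda}\prod p_j^{a_j-1}\Big)\Big(\lambda^ne^{-\lambda T}\prod p_j^{n_j}\Big)
=\lambda^{\gamma+n-1}e^{-(\theta+T)\lambda}\prod p_j^{a_j+n_j-1},
$$

with products over the $j$ for which $a_j>0$. This is the law (2.3). Both sides of (2.2) therefore equal $Q(E)$ times the probability of $H$ under (2.3). Summing over values of $d$ gives (2.2) for all $E\in\sigma(D)$ and $H\in\sigma(\lambda,p)$.

*Step 2: all sets.* Let $\mathcal E$ be the union of the $\sigma(D)$, and $\mathcal H$ the union of the $\sigma(\lambda,p)$, over all grids. Refining a grid enlarges both $\sigma$-fields, and any two grids have a common refinement. Thus $\mathcal E$ and $\mathcal H$ are fields, and Step 1 covers every pair $E\in\mathcal E$, $H\in\mathcal H$. These fields generate the sample and parameter $\sigma$-fields, because each generator listed above is determined by some grid.

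For fixed $H\in\mathcal H$, the two sides of (2.2) are finite measures in $E$ that agree on $\mathcal E$, so they agree for every measurable $E$. Finally, the sets $H$ for which $\Pi_z(H)$ is measurable and (2.2) holds for every $E$ form a monotone class, by bounded convergence. This class contains the field $\mathcal H$, and hence every measurable $H$. ||

**Remark 2.1:**

No condition on the atoms or the support of $\alpha$ was used, and the case $N(T)=0$ is included. The real line entered only through its finite measurable partitions. The same proof therefore applies to damages in any measurable space on which the Dirichlet processes in the statement exist.

## 3. LIMITING DISTRIBUTION

Lo (1979, Theorem 3.1) also obtained a Gaussian limit for the posterior when the true damage distribution is continuous, by appeal to his dissertation. For completeness we give a direct derivation, which does not need continuity. It combines the gamma representation of Ferguson (1973) with the invariance principle, and we claim no novelty for this method.

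We use the following theorem of Skorokhod (Kallenberg, 2002, Theorem 15.17). If $L,L_1,L_2,\dots$ are real Lévy processes and $L_k(1)\to L(1)$ in law, then there are copies of them on one probability space with $\sup_{u\le1}|L_k(u)-L(u)|\to0$ in probability.

Let the true parameter be $(\lambda_0,F_0)$, and identify probability measures with their distribution functions. Write

$$
n=N(T),\qquad M=\alpha(\mathbb R)+n,\qquad G_T=\frac1M\Big(\alpha+\sum_{i=1}^n\delta_{X_i}\Big).
$$

With $(\lambda_T,F_T)$ drawn from the posterior in Theorem 2.1, set

$$
Y_T=\sqrt T\Big(\lambda_T-\frac{\gamma+n}{\theta+T}\Big),\qquad V_T=\sqrt n\,(F_T-G_T).
$$

**Theorem 3.1:**

*Suppose that $\lambda_0>0$ and that $\alpha$ and $F_0$ are carried by $[0,1]$. For $P_{\lambda_0,F_0}$-almost every data path, the posterior law of $(Y_T,V_T)$ converges weakly in $\mathbb R\times D[0,1]$, as $T\to\infty$, to that of $(Y,W^\circ(F_0(\cdot)))$. Here $Y$ is normal with mean $0$ and variance $\lambda_0$, and $W^\circ$ is an independent Brownian bridge.*

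**Proof:**

By the strong law and the Glivenko-Cantelli theorem, almost every data path satisfies $n/T\to\lambda_0$ and $G_T\to F_0$ uniformly. Fix such a path, and let $T\to\infty$ along any sequence. By Theorem 2.1, $Y_T$ and $V_T$ are independent, so we may treat them separately.

The variable $Y_T$ is a standardized gamma variable of shape $\gamma+n\to\infty$, multiplied by $\sqrt{T(\gamma+n)}/(\theta+T)\to\sqrt{\lambda_0}$. The central limit theorem gives $Y_T\to Y$ in law.

Let $S$ be the Lévy process with $S(u)\sim U_{u,1}$. Independent gamma variables of unit rate, divided by their sum, have a Dirichlet law. Hence $S(MG_T(\cdot))/S(M)$ has the same finite-dimensional distributions as $F_T$, and so the same law in $D[0,1]$. Putting $W_M(u)=(S(Mu)-Mu)/\sqrt M$, we find that $V_T$ has the law of

$$
\sqrt{\frac nM}\;\frac{W_M(G_T(\cdot))-G_T(\cdot)\,W_M(1)}{1+W_M(1)/\sqrt M}. \tag{3.1}
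$$

Each $W_M$ is a Lévy process, and $W_M(1)$ is asymptotically standard normal. By Skorokhod's theorem we may assume that $W_M$ converges in probability, uniformly on $[0,1]$, to a Brownian motion $W$. Now $n/M\to1$, $G_T\to F_0$ uniformly, and $W$ is uniformly continuous on $[0,1]$. Thus (3.1) converges uniformly, in probability, to $W(F_0(\cdot))-F_0(\cdot)W(1)$, which has the law of $W^\circ(F_0(\cdot))$. ||
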